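# A short proof of the evaluation complexity of a quadratic penalty method for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the complexity bounds obtained by Grapiglia (2023) for a quadratic penalty method started at a nearly feasible point. For smooth problems whose objective has compact sublevel sets, one chain of inequalities bounds the penalty parameters and places the sublevel sets of all subproblems inside one compact set. Suppose that the first derivatives are Lipschitz continuous on its convex hull, and that the inner solver is a monotone first-order method with the standard worst-case guarantee. A geometric sum then shows that $\mathcal O(\epsilon^{-4})$ evaluations produce an $\epsilon$-approximate KKT point, for any first penalty parameter $1\le\sigma_0=\mathcal O(\epsilon^{-2})$. This removes a logarithmic factor and allows inequality constraints. The original explicit bounds, including the one for high-order inner solvers, are recovered under an upper bound on $\sigma_0$ that their proofs use implicitly. Corrected bounds are given for larger $\sigma_0$.

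**Keywords:** nonlinear programming; quadratic penalty method; worst-case complexity; high-order methods

**AMS subject classifications:** 90C30; 49M30; 65Y20

## 1. Introduction

### 1.1. Motivation and contributions

The quadratic penalty method [2,3] replaces a constrained problem by a sequence of unconstrained ones. In each of them, the squared constraint violation is added to the objective with a weight $\sigma_k$, and an inner solver is applied to the sum. The weight grows until the computed point is nearly feasible. The basic complexity question is the following:

*How many evaluations of the problem's functions and derivatives suffice to reach an $\epsilon$-approximate KKT point?*

Grapiglia [5] answered it, without any constraint qualification, for a method that starts at a nearly feasible point and sets $\sigma_{k+1}=\alpha\sigma_k$. The main result [5, Theorem 4.3] is a bound of $\mathcal O(\epsilon^{-4}\log(\sigma_0^{-1}\epsilon^{-2}))$ for equality constraints and first-order inner solvers. Its proof passes through seven preliminary statements. It counts the outer iterations, extracts a bound on $\sigma_k$ from that count, uses this bound to control the subproblems, and multiplies the worst subproblem cost by the count.

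The count is not needed for this purpose. Iteration $k$ costs $\mathcal O(\sigma_k\epsilon^{-2})$ evaluations, so the bound for the whole run is within a constant factor of the bound for its last iteration. It is therefore enough to bound $\sigma_k$, and one chain of inequalities does so. The same chain supplies the compactness and the initial gap required by the inner solver. The only other estimate in the proof is the product rule for Lipschitz maps.

For continuously differentiable problems whose objective has compact sublevel sets, and for a nearly feasible starting point, the following results are proved.

1. The outer iteration bound of [5] follows from the same chain by taking a logarithm (Theorem 3.2).
2. If the first derivatives are Lipschitz continuous on the convex hull of a specified sublevel set, a suitable first-order inner solver leads to $\mathcal O(\epsilon^{-4})$ evaluations whenever $1\le\sigma_0=\mathcal O(\epsilon^{-2})$ (Theorem 4.1). Inequality constraints are allowed.
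3. For linear equality constraints and an objective with Lipschitz continuous $p$th derivative, $p\ge2$, a suitable $p$th-order inner solver leads to $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations per outer iteration, in the same range of $\sigma_0$ (Theorem 4.2).

These results contain Theorems 3.2, 4.3 and 4.6 of [5], with the same or smaller constants, under condition (10) below. That condition is an upper bound on $\sigma_0$ which [5] uses without listing it as a hypothesis. Some such restriction is necessary, because the bounds in [5] become negative for large $\sigma_0$. The theorems proved here cover every $\sigma_0\ge1$.

### 1.2. Related literature

For nonconvex constraints, Cartis, Gould and Toint [1] obtained a bound of $\mathcal O(\epsilon^{-5})$ for an exact penalty method. Lin, Ma and Xu [8] obtained $\mathcal O(|\log\epsilon|\,\epsilon^{-4})$ for a proximal-point penalty method with a feasible start. Apart from [5], the closest work is that of Goyens and Grapiglia [4], who allow adaptive subproblem tolerances and improve the exponents under a Polyak–Łojasiewicz condition. Without that condition, their first-order analysis concerns twice continuously differentiable problems with equality constraints. It builds on the penalty estimate of [5] and retains the logarithmic factor coming from the outer iteration count. They also correct that count for large $\sigma_0$.

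The individual tools used below are known. Controlling a penalized value by comparison with a feasible point appears in the augmented Lagrangian methods of Lu and Zhang [9] and Grapiglia and Yuan [6]. The nearly feasible version of this comparison, and the splitting used in Lemma 2.1, come from [5, Lemmas 2.2 and 4.1]. Summing inner costs over geometrically increasing penalties was done by Kong, Melo and Monteiro [7] for linear constraints and by Xu [10] for convex programs. The contribution here is to combine these tools into a direct argument, which is shorter and gives a stronger bound. No result from these papers is used in the proofs.

### 1.3. Contents

Section 2 defines the problem and proves the product estimate. Section 3 states the method and proves the key inequality. Section 4 derives the evaluation bounds, and Section 5 gives an example.

### 1.4. Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm and the norms it induces on matrices and tensors. The convex hull of $X$ is $\operatorname{co}X$, and $\{F\le u\}$ abbreviates $\{x\in\mathbb R^n:F(x)\le u\}$. A point $x$ is $\epsilon$-critical for $F$ if $\|\nabla F(x)\|\le\epsilon$.

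## 2. Problem definition and an auxiliary result

Consider the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in E),\qquad c_i(x)\ge0\ \ (i\in I), \tag{1}
$$

where $E$ and $I$ partition $\{1,\dots,m\}$. The standing assumptions are A2–A4 of [5]:

**H1.** The functions $f$ and $c=(c_1,\dots,c_m)$ are continuously differentiable.

**H2.** The set $\{f\le u\}$ is compact for every $u\in\mathbb R$.

In particular, $f$ has a lower bound $f_{low}$. Let $J$ be the Jacobian of $c$. Define the residual $r=(r_E,r_I)$ by $r_i=c_i$ for $i\in E$ and $r_i=\min\{0,c_i\}$ for $i\in I$, and put

$$
P(x)=\tfrac12\|r(x)\|^2 .
$$

The function $t\mapsto\frac12\min\{0,t\}^2$ has derivative $\min\{0,t\}$. Hence $P$ is continuously differentiable and $\nabla P=J^Tr$.

As in [5], a point $x$ is an *$\epsilon$-approximate KKT point* of (1) if

$$
\max\{\|r_E(x)\|,\|r_I(x)\|\}\le\epsilon \tag{2}
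$$

and there is $\lambda\in\mathbb R^m$ such that

$$
\|\nabla f(x)-J(x)^T\lambda\|\le\epsilon,\qquad \lambda_i\ge0\ \ (i\in I),\qquad \lambda_i=0\ \ (i\in I,\ c_i(x)>0). \tag{3}
$$

For $\sigma>0$, the vector $\lambda=-\sigma r(x)$ satisfies the last two conditions in (3), and $\nabla f(x)-J(x)^T\lambda=\nabla(f+\sigma P)(x)$. Thus **every $\epsilon$-critical point of $f+\sigma P$ that satisfies (2) is an $\epsilon$-approximate KKT point.**

**Lemma 2.1.** *Suppose that H1 holds and that $J$ is $L_c$-Lipschitz continuous on a bounded convex set $K$ containing a point $x_0$. Let*

$$
D=\sup_{x\in K}\|x-x_0\|,\qquad M=\|J(x_0)\|+L_cD,\qquad L_P=M^2+L_c\big(\|r(x_0)\|+MD\big). \tag{4}
$$

*Then $\nabla P$ is $L_P$-Lipschitz continuous on $K$.*

*Proof.* On the convex set $K$ we have $\|J\|\le M$, so $c$ is $M$-Lipschitz there. So is $r$, because $t\mapsto\min\{0,t\}$ is $1$-Lipschitz. Hence $\|r\|\le\|r(x_0)\|+MD$ on $K$. Now take norms in

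$$
\nabla P(x)-\nabla P(y)=J(x)^T\big(r(x)-r(y)\big)+\big(J(x)-J(y)\big)^Tr(y).\qquad\blacksquare
$$

## 3. Algorithm and outer iteration complexity

The method is Algorithm 1 of [5]. Write $Q_k=f+\sigma_kP$.

> **Algorithm 1. Quadratic penalty method**
>
> **Step 0.** Choose $\epsilon\in(0,1)$, $\sigma_0\ge1$, $\alpha>1$ and $x_0$ with $\|r(x_0)\|^2\le\epsilon^2/2$. Set $k=0$.
>
> **Step 1.** Compute an $\epsilon$-critical point $x_{k+1}$ of $Q_k$ with $Q_k(x_{k+1})\le\min\{Q_k(x_k),Q_k(x_0)\}$.
>
> **Step 2.** If $x_{k+1}$ satisfies (2), return it. Otherwise set $\sigma_{k+1}=\alpha\sigma_k$, increase $k$ by one and go to Step 1.

Step 1 can always be carried out. Indeed, $Q_k$ is continuous and $Q_k\ge f$, so by H2 it has a global minimizer, which meets both requirements.

Define

$$
\Delta=f(x_0)-f_{low},\qquad R=\max\{\alpha\Delta,\ \sigma_0\epsilon^2/4\}. \tag{5}
$$

The next lemma contains everything that is needed about the outer loop.

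**Lemma 3.1.** *Under H1 and H2, every penalty parameter generated by Algorithm 1 satisfies*

$$
\sigma_k<4\alpha\Delta\epsilon^{-2}\qquad\text{if }k\ge1. \tag{6}
$$

*Consequently, at every iteration $k\ge0$,*

$$
\sigma_k\le4R\epsilon^{-2}\qquad\text{and}\qquad Q_k(x_0)\le f(x_0)+R. \tag{7}
$$

*Proof.* Step 0 gives $P(x_0)\le\epsilon^2/4$. If iteration $k$ does not stop, then $P(x_{k+1})>\epsilon^2/2$, and so

$$
f_{low}+\frac{\sigma_k\epsilon^2}{2}\;<\;Q_k(x_{k+1})\;\le\;Q_k(x_0)\;\le\;f(x_0)+\frac{\sigma_k\epsilon^2}{4}. \tag{8}
$$

Thus $\sigma_k<4\Delta\epsilon^{-2}$, which is (6) for $\sigma_{k+1}=\alpha\sigma_k$. By (5), the first bound in (7) follows for all $k\ge0$. The second follows from the first and the last inequality in (8), which holds at every iteration. $\blacksquare$

Since $\sigma_k=\alpha^k\sigma_0$, the lemma forces the method to stop.

**Theorem 3.2.** *Under H1 and H2, Algorithm 1 stops at some iteration $T$. The returned point $x_{T+1}$ is an $\epsilon$-approximate KKT point of (1), with multiplier $-\sigma_Tr(x_{T+1})$. Moreover,*

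$$
T<\ell:=\log_\alpha\big(4\alpha\Delta\sigma_0^{-1}\epsilon^{-2}\big) \tag{9}
$$

*whenever*

$$
\sigma_0<4\alpha\Delta\epsilon^{-2}. \tag{10}
$$

*If (10) fails, then $T=0$.*

*Proof.* Termination follows from (7), and the KKT property from the observation after (3). By (6), either $T=0$ or $\alpha^T\sigma_0<4\alpha\Delta\epsilon^{-2}$. Under (10), this last inequality holds in both cases, and its logarithm is (9). If (10) fails, only $T=0$ is possible. $\blacksquare$

Inequality (9) is the bound of [5, Theorem 3.2]. Since $T\ge0$, it can hold only under (10). Condition (10) is also the case $k=0$ of [5, inequality (25)], and the evaluation bounds in [5] rely on it.

## 4. Worst-case evaluation complexity

As in [5], Step 1 is performed by a *monotone* inner solver, that is, one whose output has a value no larger than that of its starting point. The solver is applied to $Q_k$ from

$$
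\tilde x_k\in\operatorname{argmin}\{Q_k(x):x\in\{x_0,x_k\}\},
$$

so the $\epsilon$-critical point it returns is admissible in Step 1. Let $N$ be the total number of function and derivative evaluations made by the inner solver during the run. The cost of finding $x_0$ is not included.

From (7) and $P\ge0$ we have, at every iteration,

$$
f_{low}\le f\le Q_k\quad\text{on }\mathbb R^n,\qquad Q_k(\tilde x_k)\le f(x_0)+R=f_{low}+R+\Delta. \tag{11}
$$

### 4.1. General constraints and a first-order inner solver

Let $K=\operatorname{co}\{f\le f(x_0)+R\}$. This convex set contains $x_0$ and is bounded by H2. Consider the following assumptions.

**H3.** On $K$, the maps $\nabla f$ and $J$ are Lipschitz continuous with constants $L_f$ and $L_c$.

**H4.** The inner solver is monotone, and there is a constant $C_1$ with the following property. Let $F\ge F_{low}$ be continuously differentiable, let $S=\{F\le F(\tilde x)\}$ be compact, and let $\nabla F$ be $L$-Lipschitz continuous on $\operatorname{co}S$. Then, started at $\tilde x$, the solver finds an $\epsilon$-critical point of $F$ within $C_1L\,(F(\tilde x)-F_{low})\,\epsilon^{-2}$ evaluations.

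Assumption H4 is the hypothesis placed on the solver in [5, Theorem 4.3]. Under (10) we have $R=\alpha\Delta$, and H3 coincides with Assumptions A3′ and A4′ of that theorem.

**Theorem 4.1.** *Suppose that H1–H4 hold, and let $L_P$ be given by (4). Then Algorithm 1 returns an $\epsilon$-approximate KKT point of (1), and*

$$
N\le4C_1(L_f+L_P)\,R(R+\Delta)\,\epsilon^{-4}\,\min\Big\{T+1,\ \frac{\alpha}{\alpha-1}\Big\}. \tag{12}
$$

*Proof.* By (11), the closed set $\{Q_k\le Q_k(\tilde x_k)\}$ lies in $\{f\le f(x_0)+R\}$. It is therefore compact, and its convex hull lies in $K$. On $K$, Lemma 2.1 shows that $\nabla Q_k$ is Lipschitz continuous with constant $L_f+\sigma_kL_P\le\sigma_k(L_f+L_P)$, where we used $\sigma_k\ge1$. By H4 and (11), iteration $k$ takes at most

$$
C_1(L_f+L_P)(R+\Delta)\,\epsilon^{-2}\,\sigma_k
$$

evaluations. Finally, by (7),

$$
\sum_{k=0}^T\sigma_k=\sigma_T\sum_{j=0}^T\alpha^{-j}\le4R\epsilon^{-2}\min\Big\{T+1,\ \frac{\alpha}{\alpha-1}\Big\}.
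$$

This proves (12). The KKT property is part of Theorem 3.2. $\blacksquare$

Under (10), substituting $R=\alpha\Delta$ and $T<\ell$ in (12) gives

$$
N\le4C_1\,\alpha(1+\alpha)(L_f+L_P)\,\Delta^2\,\epsilon^{-4}\,\min\Big\{\ell+1,\ \frac{\alpha}{\alpha-1}\Big\}.
$$

For equality constraints, $L_P$ is exactly the constant $\tilde L_c(x_0)$ of [5]. The bound in [5, Theorem 4.3] is this expression with the minimum replaced by the larger number $\ell+2$.

Now regard $\alpha$, $\Delta$ and the Lipschitz constants as fixed. If $\sigma_0=\mathcal O(\epsilon^{-2})$, then $R=\mathcal O(1)$, and (12) gives $N=\mathcal O(\epsilon^{-4})$. In particular, this order holds for $\sigma_0=1$, whereas [5] obtains it by taking $\sigma_0=\epsilon^{-2}$.

### 4.2. Linear equality constraints and a high-order inner solver

Let $I=\emptyset$, $c(x)=Ax-b$ and $p\ge2$. The following assumptions are those of [5, Theorem 4.6].

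**H5.** The function $f$ is $p$ times continuously differentiable, and $D^pf$ is $L_{f,p}$-Lipschitz continuous on $\mathbb R^n$.

**H6.** The inner solver is monotone, and there is a constant $C_p$ with the following property. Let $F\ge F_{low}$ have an $L$-Lipschitz continuous $p$th derivative. Then, started at $\tilde x$, the solver finds an $\epsilon$-critical point of $F$ within $C_pL^{1/p}(F(\tilde x)-F_{low})\,\epsilon^{-(p+1)/p}$ evaluations.

**Theorem 4.2.** *Suppose that the constraints are $Ax=b$ and that H2, H5 and H6 hold. Then Algorithm 1 returns an $\epsilon$-approximate KKT point, and*

$$
N\le C_pL_{f,p}^{1/p}\,(R+\Delta)\,(T+1)\,\epsilon^{-(p+1)/p}. \tag{13}
$$

*Proof.* Assumption H1 holds, so Theorem 3.2 and (11) apply. Since $P$ is quadratic, $D^pP$ is constant, and $D^pQ_k$ is $L_{f,p}$-Lipschitz continuous for every $k$. Apply H6 and (11) to each of the $T+1$ subproblems. $\blacksquare$

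Under (10), inequality (13) gives

$$
N\le C_pL_{f,p}^{1/p}(1+\alpha)\Delta\,(\ell+1)\,\epsilon^{-(p+1)/p}.
$$

This is the bound of [5, Theorem 4.6] with $\ell+1$ in place of $\ell+2$. For $\sigma_0=\epsilon^{-2}$ and fixed $\Delta$, both $R$ and $T$ are bounded independently of $\epsilon$, so $N=\mathcal O(\epsilon^{-(p+1)/p})$.

## 5. An illustrative example

This section is not used in the proofs. Given $\epsilon\in(0,1)$, consider

$$
\min_{x\in\mathbb R}\ (x-1)^2\quad\text{s.t.}\quad 2\epsilon x=0,
$$

with $x_0=0$ and $f_{low}=0$, so that $\Delta=1$. The minimizer of $Q_k$ is $1/(1+2\sigma_k\epsilon^2)$, and it satisfies (2) if and only if $\sigma_k\ge\epsilon^{-2}/2$. With exact subproblem solutions, the method therefore stops at the first such $\sigma_k$. The chain (8) guarantees a stop once $\sigma_k\ge4\epsilon^{-2}$, so this threshold is sharp up to a factor of at most $8$.

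If $\sigma_0>4\alpha^3\epsilon^{-2}$ in the same problem, then $\ell<-2$. The bounds stated in [5, Theorems 3.2 and 4.3] are then negative, so they cannot hold for all $\sigma_0\ge1$. Theorems 3.2 and 4.1 above remain valid, with $T=0$ and $R=\sigma_0\epsilon^2/4$.

## 6. Conclusion

The evaluation complexity of the quadratic penalty method with a nearly feasible start follows from the chain (8), the product rule and a geometric sum. Under H1–H4, this argument gives $\mathcal O(\epsilon^{-4})$ evaluations for equality and inequality constraints whenever $1\le\sigma_0=\mathcal O(\epsilon^{-2})$, with no logarithmic factor. The same chain gives the outer iteration bound and, under H5 and H6, the high-order bound for linear equality constraints.
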